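\documentclass[aps,pra,12pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{A short proof of spin alignment for Schatten norms of integer order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each term in a mixture of $n$-qudit states is the tensor product
of a free state on some of the qudits and a fixed state $Q$ on each of the
others. Alhejji and Knill showed that every Schatten norm of integer order of
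the mixture is largest when all free qudits are prepared in the same maximal
eigenvector of $Q$. We give a short proof of this theorem. Each term in the
expansion of the trace of a power of the mixture is the expectation value of an
operator that factorizes over the qudits, and the aligned states attain the
norm of that operator. The only computation is on a single qudit. The argument
builds on ideas of Amosov and Holevo and of Giovannetti, Lloyd, and Ruskai. In
two appendices, which the main proof does not use, we also give short proofs of
the overlap lemma and the two-projector theorem of Alhejji and Knill.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Many questions in quantum information ask whether entanglement helps in an
optimization over several systems. There is one situation where it plainly does
not. If $W$ is a tensor product of operators, and each factor has a state in
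which its expectation value equals its operator norm, then the product of those
states maximizes $|\tr(W\rho)|$ over all states $\rho$. We show that spin
alignment for Schatten norms of integer order is a sum of problems of this
kind.

The spin alignment problem comes from the work of Leditzky et al.\ on the
quantum capacity of platypus channels~\cite{Leditzky}. Given a qudit state $Q$
and a probability measure $\mu$ on the subsets of $[n]=\{1,\ldots,n\}$, one
chooses a state $\rho_I$ of the qudits in each subset $I$ and forms the
\textit{alignment operator}
\begin{align}
\label{eq:alignment}
\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c}.
\end{align}
The \textit{aligned} choice is $\rho_I=\ket{q_1}\bra{q_1}^{\otimes I}$, where
$\ket{q_1}$ is a unit eigenvector for the largest eigenvalue of $Q$. Leditzky
et al.\ conjectured that this choice minimizes the von Neumann entropy, and
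they proved that it maximizes the Schatten $2$-norm. Alhejji and Knill extended
the latter result to every integer order~\cite[Thm.~IV.7]{AK}. This is the
theorem that we reprove, for all dimensions and all $n$, $\mu$, and $Q$, as
Thm.~\ref{thm:main}.

Alhejji and Knill also conjectured that the aligned operator majorizes all the
others. That is true for $n=2$~\cite{Alhejji} and false for three
qubits~\cite{SongChen}, so the theorem cannot be deduced from majorization.
Recently, Mitra proved the entropy conjecture for $n=3$. For integer orders at
least two and every $n$, he determined the optimal choices, allowing $Q$ to
depend on the qudit~\cite[Thms.~1 and 5]{Mitra}.

The proof in Ref.~\cite{AK} expands the trace of the $m$th power of
Eq.~\ref{eq:alignment} and bounds each term with an overlap lemma for unitarily
invariant norms. That lemma is proved by an induction that merges adjacent
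factors. The inductive step needs a trace-norm inequality on three systems,
which is obtained from a reduction to rank one, two Schmidt decompositions, the
Schur--Horn theorem, and the Schur-concavity of $\tr\sqrt{\cdot}$. We keep the
expansion and replace everything after it by one identity. Here is a small
instance.

\begin{example}
\label{ex:swap}
Let $\rho$ and $\sigma$ be two-qudit states, and let $F$ swap two qudits. Then
\begin{align}
\tr\big((\rho\otimes Q)(Q\otimes\sigma)\big)
=\tr\big((Q\otimes F\otimes Q)(\rho\otimes\sigma)\big),
\end{align}
with three qudits on the left and four on the right. The right-hand side is at
most $\|Q\otimes F\otimes Q\|=\|Q\|^2$, and the state
$\ket{q_1}^{\otimes 4}$ attains this value.
\end{example}

The closest earlier argument that we know is due to Amosov and Holevo. In their
study of depolarizing channels, they proved the required term-by-term bound for
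$Q$ proportional to the identity~\cite[Eq.~(4)]{AH}. They reduce to rank-one
operators, expand in a product basis, recognize a permutation of the resulting
multi-indices, and apply the Cauchy--Schwarz inequality. Our operator $W$ below
is a weighted version of their permutation. The other idea we borrow is to
write the trace of a power as the expectation value of an operator built from a
cyclic shift, and then use the behavior of that operator under tensor products.
Giovannetti, Lloyd, and Ruskai obtained sufficient conditions for
multiplicativity of output norms of channels in this way~\cite{GLR}. Our
contribution is to apply this linearization to each term of the expansion
separately. It then covers every $Q$, needs no reduction to pure states, and
only has to be checked on one qudit.

Sec.~\ref{sec:prelim} fixes notation and recalls the facts that we use.
Sec.~\ref{sec:results} contains the whole proof, and Sec.~\ref{sec:conclusion}
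discusses its limits. App.~\ref{app:overlap} derives the full overlap lemma by
the same method. App.~\ref{app:projectors} gives a short proof of the other
theorem of Ref.~\cite{AK}, which concerns sums of two projectors.

\section{Mathematical preliminaries}
\label{sec:prelim}

Let $\cH=\mathbb{C}^d$. A state is a positive semi-definite operator of trace
one. We fix a state $Q$ on $\cH$ and a unit vector $\ket{q_1}$ with
$Q\ket{q_1}=\|Q\|\ket{q_1}$, and we put $E:=\ket{q_1}\bra{q_1}$. Here
$\|\cdot\|$ is the operator norm, while $\|R\|_m=(\tr|R|^m)^{1/m}$ is the
Schatten norm of order $m$. A superscript $\otimes I$ indicates one tensor
factor for each element of the set $I$. An empty tensor product of spaces is
$\mathbb{C}$, an empty tensor product of operators is $1$, and $Q^0=\one$.

We use the elementary relations
\begin{align}
\label{eq:norms}
|\tr(WR)|\leq\|W\|\,\|R\|_1,\qquad \|A\otimes B\|=\|A\|\,\|B\|.
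\end{align}
We also use the cyclic shift $C_r$, the unitary on $\cH^{\otimes r}$ that maps
$v_1\otimes v_2\otimes\cdots\otimes v_r$ to
$v_2\otimes\cdots\otimes v_r\otimes v_1$. For operators $Y_1,\ldots,Y_r$ on
$\cH$,
\begin{align}
\label{eq:shift}
\tr(Y_1\cdots Y_r)=\tr\big(C_r\,(Y_1\otimes\cdots\otimes Y_r)\big),
\end{align}
because in an orthonormal basis both sides equal
$\sum_{i_1,\ldots,i_r}(Y_1)_{i_1i_2}(Y_2)_{i_2i_3}\cdots(Y_r)_{i_ri_1}$.

\section{Results}
\label{sec:results}

\subsection{A single qudit}

We start with a product of $m$ operators on one qudit, where the factors at the
positions in a set $S$ are free and the others equal $Q$.

\begin{lem}
\label{lem:one}
Let $m\geq1$ and $S\subseteq[m]$. There is an operator $W_S$ on
$\cH^{\otimes S}$ such that
\begin{enumerate}
\item[(i)] $\tr(X_1\cdots X_m)=\tr\big(W_S\bigotimes_{k\in S}X_k\big)$ for all
operators $X_1,\ldots,X_m$ on $\cH$ with $X_k=Q$ for $k\notin S$;
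\item[(ii)] $\|W_S\|=\tr(W_S\,E^{\otimes S})$.
\end{enumerate}
\end{lem}

\begin{proof}
If $S$ is empty, take the positive scalar $W_S=\tr Q^m$. Otherwise, let
$k_1<\cdots<k_r$ be the elements of $S$. By cyclicity of the trace,
\begin{align}
\tr(X_1\cdots X_m)=\tr(Q^{a_1}X_{k_1}\cdots Q^{a_r}X_{k_r})
\end{align}
for integers $a_i\geq0$ that depend only on $m$ and $S$. By
Eq.~\ref{eq:shift}, (i) holds with
\begin{align}
W_S:=C_r\,(Q^{a_1}\otimes\cdots\otimes Q^{a_r}).
\end{align}
Since $C_r$ is unitary and fixes $\ket{q_1}^{\otimes r}$, both sides of (ii)
equal $\|Q\|^{a_1+\cdots+a_r}$.
\end{proof}

\subsection{Schatten norms of integer order}

\begin{thm}[Alhejji and Knill]
\label{thm:main}
For every integer $m\geq1$, every probability measure $\mu$ on the subsets of
$[n]$, and all states $\rho_I$ on $\cH^{\otimes I}$,
\begin{align}
\label{eq:main}
\Big\|\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c}\Big\|_m
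\leq
\Big\|\sum_{I\subseteq[n]}\mu_I\,E^{\otimes I}\otimes Q^{\otimes I^c}\Big\|_m .
\end{align}
\end{thm}

\begin{proof}
Alignment operators are positive semi-definite, so the $m$th power of the
left-hand side is
\begin{align}
\label{eq:expansion}
\sum_{I_1,\ldots,I_m\subseteq[n]}\mu_{I_1}\cdots\mu_{I_m}\,
\tr\prod_{k=1}^m\big(\rho_{I_k}\otimes Q^{\otimes I_k^c}\big).
\end{align}
It suffices to bound the absolute value of each trace by its value at the
aligned choice.

Fix $I_1,\ldots,I_m$, and let $S_j:=\{k: j\in I_k\}$ be the set of positions
where qudit $j$ is free. The spaces $\bigotimes_{k=1}^m\cH^{\otimes I_k}$ and
$\bigotimes_{j=1}^n\cH^{\otimes S_j}$ both have one factor for each pair
$(k,j)$ with $j\in I_k$, and we identify them accordingly. With
$W:=\bigotimes_{j=1}^nW_{S_j}$, we have
\begin{align}
\label{eq:key}
\tr\prod_{k=1}^m\big(R_k\otimes Q^{\otimes I_k^c}\big)
=\tr\Big(W\bigotimes_{k=1}^mR_k\Big)
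\end{align}
for all operators $R_k$ on $\cH^{\otimes I_k}$. Indeed, if each $R_k$ is a
tensor product of single-qudit operators, then both sides are products over
$j$, and the factors agree by Lem.~\ref{lem:one}(i). Such tensor products span
all operators, and both sides are linear in each $R_k$.

Now Eq.~\ref{eq:norms} and Lem.~\ref{lem:one}(ii) give
\begin{align}
\label{eq:bound}
\Big|\tr\Big(W\bigotimes_{k=1}^m\rho_{I_k}\Big)\Big|
\leq\|W\|
=\prod_{j=1}^n\tr\big(W_{S_j}E^{\otimes S_j}\big)
=\tr\Big(W\bigotimes_{k=1}^mE^{\otimes I_k}\Big).
\end{align}
By Eq.~\ref{eq:key}, this is the required bound.
\end{proof}

\begin{remark}
The proof also covers the more general alignment operators
of~\cite[Eq.~(III.2)]{AK}. Replace $Q^{\otimes I^c}$ by
$\bigotimes_{j\notin I}Q_{I,j}$, where for each $j$ the states $Q_{I,j}$
commute and have $\ket{q_1}$ as a maximal eigenvector. The powers of $Q$ in
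Lem.~\ref{lem:one} become products of these states. Such products are positive
semi-definite with maximal eigenvector $\ket{q_1}$, which is all that the lemma
uses.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

At integer orders, entanglement does not help because each term of the
objective is the expectation value of an operator that factorizes over the
qudits, with a norm attained by aligned states. The bound in Eq.~\ref{eq:bound}
would hold even if the $m$ free states were entangled with one another. We
close with two questions that the argument does not answer.
\begin{enumerate}
\item (\textbf{Real orders}) Does Eq.~\ref{eq:main} hold for every $n$ and
every real order greater than one? The entropy conjecture would follow by
letting the order tend to one. Our proof needs an integer order from its first
step, Eq.~\ref{eq:expansion}.
\item (\textbf{Determinants}) For $n=3$ and $t>0$, the aligned choice minimizes
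$\det(t\one+H)$ over alignment operators $H$~\cite{Mitra}. The coefficients of
this polynomial in $t$ can also be written as expectation values, with
antisymmetrizers in place of cyclic shifts. Antisymmetrizers do not factorize
over the qudits. Is there a substitute for Eq.~\ref{eq:bound} that applies to
them?
\end{enumerate}

\appendix

\section{Unitarily invariant norms of products}
\label{app:overlap}

Thm.~\ref{thm:main} needs only the traces of products of summands. The overlap
lemma~\cite[Lem.~A.1]{AK} bounds all their unitarily invariant norms. It
follows by carrying one extra unitary through Eq.~\ref{eq:key}. The qudits may
have different dimensions here, each with its own distinguished rank-one
projector, still denoted by $E$.

\begin{lem}[Alhejji and Knill]
\label{lem:overlap}
Let $I_1,\ldots,I_m\subseteq[n]$. Let $Q_k=\bigotimes_{j\notin I_k}Q_{k,j}$,
where the single-qudit operators $Q_{k,j}$ satisfy
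$Q_{k,j}E=EQ_{k,j}=\|Q_{k,j}\|E$. If each $R_k$ acts on the qudits in $I_k$ and
$\|R_k\|_1\leq1$, then for every unitarily invariant norm,
\begin{align}
|||\prod_{k=1}^m(R_k\otimes Q_k)|||
\leq|||\prod_{k=1}^m(E^{\otimes I_k}\otimes Q_k)|||.
\end{align}
\end{lem}

\begin{proof}
Put $J=\bigcup_kI_k$ and $\alpha=\prod_k\prod_{j\in J\setminus I_k}\|Q_{k,j}\|$.
The two products have the forms $T\otimes D$ and
$\alpha E^{\otimes J}\otimes D$, with the same operator $D$ on the qudits
outside $J$. A singular value decomposition of $T$ and the triangle inequality
give $|||T\otimes D|||\leq\|T\|_1\,|||E^{\otimes J}\otimes D|||$. So it
suffices to show that $\|T\|_1\leq\alpha$, that is, $|\tr(UT)|\leq\alpha$ for
all unitaries $U$.

First let $U=\bigotimes_{j\in J}U_j$ and $R_k=\bigotimes_{j\in I_k}X_{k,j}$ be
arbitrary product operators. Then $\tr(UT)$ is a product over $j\in J$. If
qudit $j$ is free at the positions $k_1<\cdots<k_r$, its factor is
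\begin{align}
\tr(U_jB_1X_{k_1,j}\cdots B_rX_{k_r,j}B_{r+1})
=\tr\Big(L_j(U_j\otimes\one)M_j\bigotimes_{i=1}^rX_{k_i,j}\Big)
\end{align}
by Eq.~\ref{eq:shift}. Here the $B_i$ are the ordered products of the $Q_{k,j}$
before, between, and after the free positions,
$L_j=C_r(B_{r+1}\otimes\one)$, and $M_j=B_1\otimes\cdots\otimes B_r$. Put
$L=\bigotimes_{j\in J}L_j$ and $M=\bigotimes_{j\in J}M_j$. By linearity in $U$
and in each $R_k$,
\begin{align}
\tr(UT)=\tr\Big(L(U\otimes\one)M\bigotimes_{k=1}^mR_k\Big)
\end{align}
holds for all operators $U,R_1,\ldots,R_m$, where on the right $U$ acts on the
first copy of each qudit in $J$. Since $\|L\|\,\|M\|\leq\alpha$,
Eq.~\ref{eq:norms} finishes the proof.
\end{proof}

\section{Sums of two projectors}
\label{app:projectors}

For positive semi-definite $A$ and $B$ of equal trace, $B\preceq A$ means that
for every $k$, the sum of the $k$ largest eigenvalues of $B$ is at most that of
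$A$. These sums are the Fan norms. They are convex and unitarily
invariant~\cite{Bhatia}, so $B\preceq A$ whenever $B$ is a convex combination
of unitary conjugates of $A$.

The following result is~\cite[Thm.~IV.9]{AK}, where it is proved with Jordan's
lemma and successive modifications of the projectors. We use Gram matrices
instead, as Alhejji and Knill do for a different problem
in~\cite[App.~C]{AK}.

\begin{thm}[Alhejji and Knill]
\label{thm:projectors}
Let $r_1,r_2\in\{0,\ldots,N\}$ and $r=\min(r_1,r_2)$. Suppose that
$0\leq c\leq r$ and $r_1+r_2-N\leq\lfloor c\rfloor$. Let $G$ be the set of
pairs $(P_1,P_2)$ of orthogonal projectors on $\mathbb{C}^N$ with ranks
$r_1,r_2$ and $\|P_1P_2\|_1\leq c$. Define $z\in\mathbb{R}^r$ by
$z_1+\cdots+z_k=\min(k,c)$ for $k\in[r]$.

Then $G$ contains a pair $(P_1',P_2')$ whose product has singular values $z$,
up to zeros. Every such pair has $\|P_1'P_2'\|_1=c$, commutes if $c$ is an
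integer, and satisfies
\begin{align}
\label{eq:projectors}
s_1P_1+s_2P_2\preceq s_1P_1'+s_2P_2'
\qquad\text{for all }(P_1,P_2)\in G\text{ and }s_1,s_2\geq0.
\end{align}
\end{thm}

\begin{proof}
The case $r=0$ is immediate, so let $r\geq1$. Write $P_i=V_iV_i^*$ with
isometries $V_i:\mathbb{C}^{r_i}\to\mathbb{C}^N$, and put $X=V_1^*V_2$. Up to
zeros, $P_1P_2=V_1XV_2^*$ has the singular values of $X$. With
$V=(\sqrt{s_1}V_1\ \ \sqrt{s_2}V_2)$, the operator $s_1P_1+s_2P_2=VV^*$ has the
same nonzero eigenvalues as
\begin{align}
V^*V=\Gamma(X):=
\begin{pmatrix}
s_1\one&\sqrt{s_1s_2}\,X\\
\sqrt{s_1s_2}\,X^*&s_2\one
\end{pmatrix}.
\end{align}

Let $Z$ be the $r_1\times r_2$ diagonal matrix with diagonal $z$. For
$s_1=s_2=1$, the eigenvalues of $\Gamma(Z)$ are $1\pm z_i$ and $|r_1-r_2|$
further ones. So this matrix is positive semi-definite of rank
$r_1+r_2-\lfloor c\rfloor\leq N$, and hence is the Gram matrix of vectors in
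$\mathbb{C}^N$. These vectors are the columns of isometries $V_1',V_2'$ with
$(V_1')^*V_2'=Z$, which proves existence. Conversely, by a singular value
decomposition, every pair as in the statement comes from such isometries. Its
product has trace norm $\sum_iz_i=c$. If $c$ is an integer, any two of the
columns are equal or orthogonal, so the projectors commute.

For a pair in $G$, the singular values $x_1\geq\cdots\geq x_r$ of $X$ satisfy
$x_1+\cdots+x_k\leq\min(k,c)=z_1+\cdots+z_k$. As is well known, this places $x$
in the convex hull of the signed permutations of $z$. Indeed, let
$a\in\mathbb{R}^r$, and let $b$ list the $|a_i|$ in non-increasing order. Then
$a\cdot x\leq b\cdot x\leq b\cdot z$ by rearrangement and summation by parts,
so no linear functional separates $x$ from that hull. It follows that $X$ is a
convex combination of matrices $U_1ZU_2^*$ with $U_1,U_2$ unitary. The map
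$\Gamma$ preserves convex combinations, and
\begin{align}
\Gamma(U_1ZU_2^*)=(U_1\oplus U_2)\,\Gamma(Z)\,(U_1\oplus U_2)^*.
\end{align}
Hence $\Gamma(X)\preceq\Gamma(Z)$, which is Eq.~\ref{eq:projectors}.
\end{proof}

The application to spin alignment~\cite[Cor.~IV.10]{AK} now follows as in that
paper.

\begin{cor}
If $Q$ is proportional to a projector and $\mu$ is supported on two subsets
$I_1,I_2$, then the aligned operator majorizes every alignment operator.
\end{cor}

\begin{proof}
By convexity of the Fan norms, take $\rho_{I_1}$ and $\rho_{I_2}$ to be pure.
Write $Q=\Pi/\tr\Pi$ with $\Pi$ a projector. The alignment operator is then
$s_1P_1+s_2P_2$ with projectors $P_i=\rho_{I_i}\otimes\Pi^{\otimes I_i^c}$,
whose ranks $r_i$ and weights $s_i$ do not depend on the pure states. The
aligned projectors $P_1',P_2'$ commute, so their product is a projector of some
rank $c\geq r_1+r_2-d^n$. Lem.~\ref{lem:overlap} gives $\|P_1P_2\|_1\leq c$,
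and Thm.~\ref{thm:projectors} applies.
\end{proof}

\end{document}
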